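# Limits of confinement for the modular energies of disordered Lindbladian fermions at finite channel number

Claude

*Autonomous unpublished manuscript*

## Abstract

Free fermions on $N$ levels, with $mN$ Gaussian random loss channels and as many gain channels, have a steady state described by modular energies $\beta_j$, the log-odds of its occupations. We ask how large a Hamiltonian can make them, at fixed $m$ and $N\to\infty$, when the steady state is unique. Let $\beta_0$ be the logarithm of the ratio of the mean loss and gain rates. If the Hamiltonian may depend on the baths, the optimal bound is $|\beta_j-\beta_0|\le4\operatorname{artanh}[(2m-1)^{-1/2}]$ for $m>1$, and no finite bound exists for $m\le1$. If it is independent of the baths, the modular energies stay bounded at every $m>0$, with probability tending to one uniformly in the Hamiltonian. At small $m$ the optimal bound on $|\beta_j|$ then exceeds $|\beta_0|$ by an amount between $2\ln(1/m)$ and $4\ln(1/m)$, up to terms of lower order. The lower bound comes from a GUE Hamiltonian at strong dissipation.

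## 1 Introduction

Dissipation can prepare pure states of fermionic modes when it is designed for the purpose. It is natural to ask how close to purity a mode can come when the dissipation is random and only the Hamiltonian is under control.

The model of Thompson and Kamenev [1] makes this question precise. It has $N$ levels, $M=mN$ random loss channels of mean rate $\gamma$, and $M$ random gain channels of mean rate $\tilde\gamma$. Its steady state is Gaussian [2]. The natural orbitals have occupations $n_j$ and modular energies $\beta_j=\ln[(1-n_j)/n_j]$, so a nearly pure orbital has a large $|\beta_j|$.

Parfenov and Burmistrov [3] found that the baths confine the $\beta_j$ near $\beta_0=\ln(\gamma/\tilde\gamma)$. At leading order in $1/m$ their density is supported within $2\sqrt{2/m}$ of $\beta_0$. For the exact modular energies and every Hamiltonian they proved

$$
\max_j|\beta_j-\beta_0|\le4\operatorname{artanh}(m^{-1/2})+o(1),\qquad m>1. \tag{1}
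$$

However, this bound diverges at $m=1$. For $m<1$ a subspace of dimension $(1-m)N$ is not coupled to the gain at all, and the rates alone no longer prevent an orbital from being empty.

In this paper we find how far Eq. (1) can be improved. The answer depends on whether the Hamiltonian is chosen after or before the baths are drawn (Table 1). In the first case the threshold $m=1$ is real, and an elementary argument gives the optimal constant. Our main result is that in the second case there is no threshold. An example shows that the resulting bound has the correct order in $m$ and the correct coefficient of $|\beta_0|$. We determine the coefficient of $\ln(1/m)$ only within a factor of two.

| Hamiltonian | Range of $m$ | Optimal bound on the modulus of $\beta_j$ |
|---|---|---|
| may depend on the baths | $m>1$ | $\lvert\beta_0\rvert+4\operatorname{artanh}[(2m-1)^{-1/2}]$ |
| may depend on the baths | $m\le1$ | $\infty$ |
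| independent of the baths | $m\le2$ | at most $\lvert\beta_0\rvert+4\ln\frac1m+14\ln\ln\frac6m+C$ |
| independent of the baths | $m\le1/200$ | at least $\lvert\beta_0\rvert+2\ln\frac1m-9$ |

*Table 1: Results at fixed $m$ and $N\to\infty$, for unique steady states. $C$ is an absolute constant.*

The idea of the proof is as follows. An orbital is nearly empty if, traced backwards in time, it leaves the system almost entirely through the loss channels. Many such orbitals can exist only if the scattering matrix has many small singular values at some complex frequency. The randomness of the couplings keeps almost all singular values above a level of order $\sqrt m$, whatever the Hamiltonian. The corona theorem turns this statement about single frequencies into a bound for arbitrary wave packets.

Section 2 defines the model and the two problems, and Sec. 3 solves the first of them. The upper bound for independent Hamiltonians is proved in Sec. 4 and the lower bound in Sec. 5. Earlier work is discussed in Sec. 6, and Sec. 7 concludes. The probabilistic estimates are proved in two appendices.

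## 2 Model and the two confinement problems

Let $W_1,W_2$ be independent $N\times M$ matrices whose entries are independent, centred, circular complex Gaussians of variance $1/M$. For a Hermitian matrix $H_0$ and rates $\gamma,\tilde\gamma>0$ put

$$
\Gamma=\gamma W_1W_1^\dagger,\qquad \tilde\Gamma=\tilde\gamma W_2W_2^\dagger,\qquad Q=\tfrac12(\Gamma+\tilde\Gamma),\qquad H=H_0-iQ. \tag{2}
$$

The occupations $n_j$ are the eigenvalues of the solution $\mathsf n$ of [1–3]

$$
i[H_0,\mathsf n]+\{Q,\mathsf n\}=\tilde\Gamma . \tag{3}
$$

In the notation of Ref. [3], $F_{\rm st}=1-2\mathsf n$.

The steady state is unique exactly when $H$ has no real eigenvalue, that is, when no eigenvector of $H_0$ lies in $\ker Q$. In that case

$$
\langle v,\mathsf nv\rangle=\tilde\gamma\int_0^\infty dt\,\|W_2^\dagger\psi(t)\|^2,\qquad \psi(t)=e^{iH^\dagger t}v. \tag{4}
$$

Interchanging the baths replaces $\mathsf n$ by $1-\mathsf n$, so $0\le\mathsf n\le1$. A fixed $H_0$ almost surely gives a unique steady state if and only if none of its levels is more than $2M$-fold degenerate. We call such an $H_0$ *admissible*.

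Write $\beta_*=\max_j|\beta_j|$. At fixed $m,\gamma,\tilde\gamma$ and $N\to\infty$ we define

$$
\begin{aligned}
b_{\rm all}&=\inf\Big\{b:\ \mathbb P\big(\sup_{H_0}\beta_*>b\big)\to0\Big\},\\
b_{\rm ind}&=\inf\Big\{b:\ \sup_{H_0}\mathbb P\big(\beta_*>b\big)\to0\Big\}.
\end{aligned} \tag{5}
$$

The first supremum runs over all Hamiltonians with a unique steady state for the given baths. The second runs over fixed admissible Hamiltonians. By conditioning, $b_{\rm ind}$ also covers random admissible Hamiltonians independent of the baths.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. An event has *overwhelming probability* if it fails with probability at most $e^{-c_mN}$ for $N\ge N_m$, where $c_m>0$ and $N_m$ depend only on $m$. Throughout, $N$ is large at fixed $m$. We use three standard facts [4–6].

(a) If an $n\times n'$ matrix has entries as above and dimensions proportional to $M$, its extreme singular values are within any fixed distance of $|\sqrt n\pm\sqrt{n'}|/\sqrt M$ with overwhelming probability.

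(b) A smooth function $f$ of such entries $G_{ab}$ obeys $\operatorname{Var}f\le M^{-1}\sum_{ab}\mathbb E\big(|\partial f/\partial G_{ab}|^2+|\partial f/\partial\bar G_{ab}|^2\big)$.

(c) A real function that is 1-Lipschitz in the Hilbert–Schmidt norm falls more than $t$ below its median with probability at most $e^{-Mt^2}$.

## 3 Hamiltonians adapted to the baths

**Theorem 1.** *For $m\ge1$, almost surely,*

$$
\max_{H_0}\max_j\beta_j=\ln\lambda_{\max}(\tilde\Gamma^{-1}\Gamma),\qquad \min_{H_0}\min_j\beta_j=\ln\lambda_{\min}(\tilde\Gamma^{-1}\Gamma). \tag{6}
$$

*Each extremum is attained by a perturbation of rank at most two of any given Hamiltonian. For $m>1$ the two values converge in probability to*

$$
\beta_0\pm4\operatorname{artanh}\frac1{\sqrt{2m-1}}, \tag{7}
$$

*and for $m=1$ they diverge. For $m<1$, a GUE Hamiltonian almost surely has a perturbation of rank at most two whose steady state is unique and has an exactly empty natural orbital.*

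*Proof.* For an eigenvector $v$ of $\mathsf n$, Eq. (3) gives the rate balance $e^{\beta}=\langle v,\Gamma v\rangle/\langle v,\tilde\Gamma v\rangle$ of Ref. [3]. This quotient lies between the extreme eigenvalues of $\tilde\Gamma^{-1}\Gamma$.

Conversely, take a unit vector $v$ with $q=\langle v,Qv\rangle>0$, put $P=vv^\dagger$, and define

$$
H_0'=(1-P)H_0(1-P)+i[P,Q]. \tag{8}
$$

The compression of $H_0'-H_0$ to $v^\perp$ vanishes, so its rank is at most two. Moreover $(H_0'+iQ)v=iqv$. Hence $\psi(t)=e^{-qt}v$, and Eq. (4) gives $\langle v,\mathsf nv\rangle=\langle v,\tilde\Gamma v\rangle/2q$. For $m\ge1$ we have $Q>0$, so the steady state is unique. Choosing $v$ to extremise the quotient proves (6).

For $m>1$ the extreme eigenvalues of $(W_2W_2^\dagger)^{-1}W_1W_1^\dagger$ converge in probability to $[(m\pm\sqrt{2m-1})/(m-1)]^2$ [7, 8]. With $r=\sqrt{2m-1}$ these numbers equal $[(r+1)/(r-1)]^{\pm2}$, which gives (7). For $m=1$ take the lowest eigenvector $v$ of $\tilde\Gamma$. Then $\langle v,\tilde\Gamma v\rangle\to0$ by (a), while $\langle v,\Gamma v\rangle\to\gamma$ by independence. The minimum diverges by symmetry.

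For $m<1$ choose $v\in\ker\tilde\Gamma$ with $\Gamma v\ne0$, as a function of the baths. Then $\langle v,\mathsf nv\rangle=0$, provided the steady state is unique. Suppose that $u\in\ker Q$ is an eigenvector of $H_0'$. It is an eigenvector of $H_0'-iQ$ with a real eigenvalue, so $u\perp v$. Thus $u$ is an eigenvector of the compression of $H_0$ to $v^\perp$, and it lies in the proper subspace $\ker Q\cap v^\perp$. For a GUE matrix independent of the baths this has probability zero. ∎

The optimal form of Eq. (1) is thus obtained by replacing $m$ with $2m-1$. At large $m$ it reproduces the radius $2\sqrt{2/m}$. For $m\le1$, any proof of confinement must use the independence of $H_0$ and the baths.

## 4 Confinement for independent Hamiltonians

**Theorem 2.** *Let $0<m\le2$. For all rates and every admissible $H_0$, with overwhelming probability,*

$$
\max_j|\beta_j|\le|\beta_0|+4\ln\frac1m+14\ln\ln\frac6m+C. \tag{9}
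$$

Nothing is assumed about the norm, the density of states or the level spacings of $H_0$. Together with Theorem 1, this gives $b_{\rm ind}<\infty$ for every $m>0$.

### 4.1 Reduction to equal rates

For $\operatorname{Re}p>0$ let $\mathcal R_1=(p-iH_0+\Gamma/2)^{-1}$ and $Z=\frac12W_2^\dagger\mathcal R_1W_2$. By the resolvent identity, the Laplace transform $\hat\psi(p)$ of $\psi$ obeys

$$
W_2^\dagger\hat\psi=(1+\tilde\gamma Z)^{-1}W_2^\dagger\mathcal R_1v. \tag{10}
$$

Neither $\mathcal R_1$ nor $Z$ depends on $\tilde\gamma$. Since $Z+Z^\dagger\ge0$, all three terms in

$$
\|(1+aZ)u\|^2=\|u\|^2+2a\operatorname{Re}\langle u,Zu\rangle+a^2\|Zu\|^2 \tag{11}
$$

are non-negative for $a>0$. Hence $\|(1+\tilde\gamma Z)(1+\gamma Z)^{-1}\|\le\max(1,\tilde\gamma/\gamma)$. The two factors commute, so Eq. (4) and Plancherel's theorem give

$$
\mathsf n(\gamma,\gamma)\le\frac\gamma{\tilde\gamma}\max\Big(1,\frac{\tilde\gamma}\gamma\Big)^2\,\mathsf n(\gamma,\tilde\gamma)=e^{|\beta_0|}\,\mathsf n(\gamma,\tilde\gamma). \tag{12}
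$$

Equal rates can be set to one by rescaling $H_0$. We fix the parameters

$$
\epsilon=\frac1{20\ln(6/m)},\qquad k=\lfloor\epsilon M\rfloor,\qquad L=2M. \tag{13}
$$

It suffices to show that for $\gamma=\tilde\gamma=1$, with overwhelming probability,

$$
\mathsf n\ge c\,\epsilon^{14}m^4. \tag{14}
$$

Indeed, Eq. (12) and the interchange of the baths then bound both $n_j$ and $1-n_j$ from below by $c\,e^{-|\beta_0|}\epsilon^{14}m^4$, which implies (9). In the rest of this section $\gamma=\tilde\gamma=1$.

### 4.2 The scattering matrix

Let $W=(W_1,W_2)$, so that $Q=\frac12WW^\dagger$. Let $\mathcal H$ be the Hardy space of Laplace transforms of functions in $L^2(0,\infty)$, with the norm of $L^2(0,\infty)$. For a bounded analytic function $\phi$ on $\operatorname{Re}p>0$, scalar or matrix, $T_\phi$ denotes multiplication by $\phi$. Define

$$
\mathcal R(p)=(p-iH_0+Q)^{-1},\qquad (Vv)(p)=W^\dagger\mathcal R(p)v,\qquad S(p)=1-W^\dagger\mathcal R(p)W. \tag{15}
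$$

The map $V:\mathbb C^N\to\mathbb C^L\otimes\mathcal H$ is an isometry, because $\partial_t\|\psi\|^2=-\|W^\dagger\psi\|^2$. Its components $V_b:\mathbb C^N\to\mathcal H$ therefore obey $\sum_{b=1}^LV_b^\dagger V_b=1$. Equation (4) reads $\mathsf n=V^\dagger\Pi V$, where $\Pi$ projects onto the gain channels.

The resolvent identity gives

$$
1-S(p)S(p')^\dagger=(p+\bar p')\,W^\dagger\mathcal R(p)\mathcal R(p')^\dagger W. \tag{16}
$$

Thus $S$ is a contraction in the half-plane and is unitary on the imaginary axis. The reproducing kernel of $\mathcal H$ is $1/(p+\bar p')$, so Eq. (16) is equivalent to

$$
VV^\dagger+T_ST_S^\dagger=1. \tag{17}
$$

The first use of the randomness is the following estimate, proved in Appendix A.

**Lemma 1.** *Put $\delta=c_1\epsilon\sqrt m$, where $c_1>0$ is a sufficiently small absolute constant. With overwhelming probability, $S(p)$ has fewer than $k$ singular values $\le\delta$, simultaneously for all $\operatorname{Re}p>0$.*

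### 4.3 From single frequencies to wave packets

We use Carleson's corona theorem [9] with a bound independent of the number of functions. This bound goes back to Uchiyama, and proofs are given in Refs. [10, 11]. Suppose that scalar analytic functions obey $0<\Delta^2\le\sum_i|\phi_i(p)|^2\le1$ throughout the half-plane. Then every $f\in\mathcal H$ can be written as $\sum_i\phi_ih_i$ with $(\sum_i\|h_i\|^2)^{1/2}\le C\Delta^{-2}\ln(e/\Delta)\|f\|$. The cited statement for the disc carries over by the Cayley transform. Since $\|f\|^2=\sum_i\langle T_{\phi_i}^\dagger f,h_i\rangle$, it follows that

$$
\sum_iT_{\phi_i}T_{\phi_i}^\dagger\ge\frac{c\,\Delta^4}{\ln^2(e/\Delta)}. \tag{18}
$$

Set $K=M-2k$ and $x=c_0\epsilon^{12}m^4$. The absolute constant $c_0\in(0,1)$ will be chosen in Appendix B.2, and $c,C$ do not depend on it until then. For a $K\times L$ matrix $G$ put

$$
X_a=\sum_bG_{ab}V_b,\qquad R=\Big(x+\sum_{a=1}^KX_a^\dagger X_a\Big)^{-1},\qquad \ell=\frac1K\sum_{a=1}^KX_aRX_a^\dagger. \tag{19}
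$$

The operator $\ell$ acts on $\mathcal H$ and obeys $0\le\ell\le1$. It measures how completely the states of the system reproduce a given wave packet in the $K$ selected channels. The next lemma is deterministic.

**Lemma 2.** *If $S$ has the property in Lemma 1 and $\|G\|\le3$, then*

$$
1-\ell\ge d,\qquad d=c\,c_0^{1/2}\epsilon^{10}m^4. \tag{20}
$$

*Proof.* Let $A=x+G^\dagger G$, so that $x\le A\le10$. On the imaginary axis, including infinity, $S^\dagger A^{-1}S$ is a rational, uniformly positive matrix function. By spectral factorisation [12] it equals $\Phi^\dagger\Phi$, where $\Phi$ and $\Phi^{-1}$ are bounded and analytic in the half-plane. The maximum principle gives $\|\Phi(p)^{-1}\|\le\sqrt{10}$ and $|\det\Phi(p)|=(\det A)^{-1/2}$ there.

The function $\tilde S=A^{-1/2}S\Phi^{-1}$ is unitary on the axis and is a contraction inside. By (17), the range of $T_{\tilde S}$ is the orthogonal complement of the range of $A^{1/2}V$. Since $V^\dagger AV=R^{-1}$, this means

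$$
A^{1/2}VRV^\dagger A^{1/2}=1-T_{\tilde S}T_{\tilde S}^\dagger .
$$

A unitary mixing of the rows of $G$ changes neither $A$ nor $\ell$. We may therefore take the rows to be $\sigma_ag_a^\dagger$, with orthonormal $g_a$ and $\sigma_a\ge0$. Then

$$
X_aRX_a^\dagger=\frac{\sigma_a^2}{x+\sigma_a^2}\,g_a^\dagger\big(1-T_{\tilde S}T_{\tilde S}^\dagger\big)g_a .
$$

Replacing the prefactor by one and summing gives

$$
1-\ell\ge\sum_{a=1}^K\sum_{b=1}^LT_{\phi_{ab}}T_{\phi_{ab}}^\dagger,\qquad \phi_{ab}=K^{-1/2}g_a^\dagger\tilde Se_b . \tag{21}
$$

Clearly $\sum|\phi_{ab}|^2\le1$. We need a lower bound on this sum.

For an $L\times L$ matrix $B$, let $\pi(B)$ be the product of its $L-k$ largest singular values. It is the norm of an exterior power, so it is submultiplicative. For invertible $B$ it obeys $\pi(B)\le|\det B|\,\|B^{-1}\|^k$. Therefore $\pi(A^{1/2})\pi(\Phi)\le(10/x)^{k/2}$. From $S=A^{1/2}\tilde S\Phi$ and Lemma 1 we get, at every $p$,

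$$
\pi(\tilde S)\ge\delta^L(x/10)^{k/2}. \tag{22}
$$

By interlacing, the $i$-th largest singular value of the matrix with rows $g_a^\dagger\tilde S$ is at least the $(i+L-K)$-th largest of $\tilde S$. Since $\|\tilde S\|\le1$, the product of its $K-k$ largest singular values is at least $\pi(\tilde S)$. The inequality between the arithmetic and geometric means yields

$$
\sum_{ab}|\phi_{ab}|^2\ge\frac{K-k}K\,\pi(\tilde S)^{2/(K-k)}\ge\frac12\,\delta^{4+14\epsilon}\Big(\frac x{10}\Big)^{2\epsilon}\ge c\,c_0^{1/10}\epsilon^4m^2=:\Delta^2 .
$$

Here we used $K-k\ge(1-3\epsilon)M$, $\epsilon<1/21$, and $\epsilon^\epsilon,m^\epsilon\ge c$. Finally $\ln(e/\Delta)\le C\epsilon^{-1}c_0^{-1/20}$, so Eqs. (18) and (21) give (20). ∎

### 4.4 The smallest occupation

Replacing $W$ by $WU$, with $U$ unitary, preserves the law of $W$, leaves $H$ unchanged, and replaces $V$ by $U^\dagger V$. The gain channels may therefore be regarded as a uniformly random half of $\mathbb C^L$.

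Let $G$ now be an $M\times L$ Gaussian matrix with entries of variance $1/M$, independent of $W$. Let $\Pi_G$ project onto the range of $G^\dagger$. Then $\mathsf n$ has the same law as

$$
V^\dagger\Pi_GV\ge X^\dagger X/\|G\|^2,\qquad X=GV. \tag{23}
$$

By (a), $\|G\|\le3$ with overwhelming probability.

Fix $W$ with the property in Lemma 1. Split the rows of $G$ into groups of sizes $K$, $k$ and $k$, and split $X$ accordingly into $X^{(1)},X^{(2)},X^{(3)}$. Each group deals with the states on which the preceding ones are small. The following statements are proved in Appendix B, uniformly in such $W$ and in $H_0$.

1. Let $P_1$ be the spectral projector of $X^{(1)\dagger}X^{(1)}$ on $[0,x]$. With probability $1-o(1)$,
$$
\sum_bV_bP_1V_b^\dagger\le\vartheta M,\qquad \vartheta=4x/d=C\,c_0^{1/2}\epsilon^2. \tag{24}
$$
2. Within the range of $P_1$, let $P_2$ be the spectral projector of $P_1X^{(2)\dagger}X^{(2)}P_1$ on $[0,k/2M]$. Given (24), its rank is at most $k/400$ with probability at least $0.9$.
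3. Given this rank bound, with probability $1-o(1)$ we have $\|X^{(3)}v\|^2\ge(k/2M)\|v\|^2$ on the range of $P_2$.

To combine them, let $P$ be a projector and $a,b\in(0,1]$. Suppose that $\|Yv\|\ge a\|(1-P)v\|$ for all $v$, that $\|Y'v\|\ge b\|v\|$ on the range of $P$, and that $\|Y'\|\le3$. Then $b\|Pv\|\le\|Y'v\|+3\|(1-P)v\|$, and hence

$$
\big(\|Yv\|^2+\|Y'v\|^2\big)^{1/2}\ge\tfrac15ab\,\|v\|. \tag{25}
$$

Apply this first to $X^{(2)}$ and $X^{(3)}$ within the range of $P_1$. Then apply it to $X^{(1)}$ and the other two groups together. With probability greater than $1/2$, the smallest singular value of $X$ obeys

$$
\sigma_{\min}(X)\ge\frac{\sqrt x}{25}\,\frac k{2M}\ge\frac{\epsilon\sqrt x}{100}.
$$

Since $V$ is an isometry, $\sigma_{\min}(GV)$ is a 1-Lipschitz function of $G$. By (c), it is at least $\epsilon\sqrt x/200$ with overwhelming probability. Equation (23) now gives $\mathsf n\ge c\,\epsilon^2x$. This is Eq. (14), and Theorem 2 is proved. ∎

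## 5 Strong dissipation: a lower bound

**Theorem 3.** *Let $m\le1/200$. There is $h=h(m,\beta_0)>0$ such that, with probability tending to one, every $H_0$ with a unique steady state and $\|H_0\|\le h(\gamma+\tilde\gamma)$ has*

$$
\max_j\beta_j\ge|\beta_0|+2\ln\frac1m-9,\qquad \min_j\beta_j\le-|\beta_0|-2\ln\frac1m+9. \tag{26}
$$

*In particular, this holds for a GUE Hamiltonian with band $[-2,2]$ when $\gamma+\tilde\gamma\ge3/h$.*

*Proof.* Put $\kappa=\gamma/2m$ and $\tilde\kappa=\tilde\gamma/2m$, and let $\mathcal E$ be the range of $W_1$. By (a), we may assume $\|mW_i^\dagger W_i-1\|\le3\sqrt m$ for $i=1,2$. On $\mathcal E$ we then have $\Gamma/2=\kappa(1+\Xi)$ with $\|\Xi\|\le3\sqrt m$.

Given $W_1$, the restriction of $W_2^\dagger$ to $\mathcal E$ is a square Gaussian matrix. We may assume that its norm is at most 3 and that some unit vector $v\in\mathcal E$ has $\|W_2^\dagger v\|=o(1)$.

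Consider first the trajectory $\psi_0(t)=e^{-Qt}v$. Equation (10) applies to it with $H_0=0$. We have

$$
\mathcal R_1v=\frac{v-\kappa\Xi(p+\kappa+\kappa\Xi)^{-1}v}{p+\kappa},\qquad
\|W_2^\dagger\mathcal R_1v\|\le\frac{o(1)}{|p+\kappa|}+\frac{18\sqrt m\,\kappa}{|p+\kappa|^2}.
$$

The operator $1-p\mathcal R_1$ is a contraction supported on $\mathcal E$. Hence $\tilde\gamma Z=(\tilde\kappa/p)(1+\Xi')$ with $\|\Xi'\|\le3\sqrt m+9m\le3/4$. By (11),

$$
\|(1+\tilde\gamma Z)^{-1}\|\le\min\big(1,\,4|p|/\tilde\kappa\big).
$$

Inserting these bounds in (10) and using Plancherel's theorem, we obtain

$$
\begin{aligned}
\tilde\gamma\int_0^\infty dt\,\|W_2^\dagger\psi_0\|^2&\le o(1)+648\,\tilde\gamma m\kappa^2\int\frac{d\omega}{2\pi}\,\frac{\min(1,16\omega^2/\tilde\kappa^2)}{(\omega^2+\kappa^2)^2}\\
&\le o(1)+m^2\min\Big(324\,\frac{\tilde\gamma}\gamma,\ 5184\,\frac\gamma{\tilde\gamma}\Big).
\end{aligned} \tag{27}
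$$

Now restore $H_0$. Since $\mathsf n\le1$, Eq. (4) gives, for any $\tau>0$,

$$
\langle v,\mathsf nv\rangle\le\tilde\gamma\int_0^\tau dt\,\|W_2^\dagger\psi\|^2+\|\psi(\tau)\|^2 .
$$

Both evolutions are contractions, so Duhamel's formula gives $\|\psi(t)-\psi_0(t)\|\le t\|H_0\|$. Because $2m<1$, fact (a) bounds the non-zero eigenvalues of $Q/(\gamma+\tilde\gamma)$ above and below by positive constants depending only on $m$ and $\beta_0$. The vector $v$ lies in the range of $Q$, so $\psi_0$ decays exponentially, uniformly in $N$.

Choosing first $(\gamma+\tilde\gamma)\tau$ large and then $h$ small, we find $\min_jn_j\le6000\,m^2e^{-|\beta_0|}\le0.15$. This proves the first inequality in (26), since $\ln(6000/0.85)<9$. The second follows by interchanging the baths. ∎

The two bounds in (26) are symmetric about zero. In this regime some orbitals are nearly full even when the loss is much stronger than the gain. At small $m$ there is therefore no bound on $|\beta_j-\beta_0|$ that depends on $m$ alone.

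**Corollary.** *For equal rates and every $m>0$,*

$$
c\ln\big(1+m^{-1/2}\big)\le b_{\rm ind}\le C\ln\big(1+m^{-1/2}\big). \tag{28}
$$

*Proof.* The upper bound follows from Theorem 2 for $m\le2$ and from Theorem 1 for $m\ge2$. The lower bound for $m\le1/200$ follows from Theorem 3.

For larger $m$, take an admissible $H_0$ with $\|H_0\|\le\gamma$. The matrix $F=1-2\mathsf n$ obeys $i[H_0,F]+\{Q,F\}=\Gamma-\tilde\Gamma$. Hence

$$
\beta_*\ge2\|F\|\ge\frac{\|\Gamma-\tilde\Gamma\|}{\|Q\|+\gamma}.
$$

Here $\|Q\|\le C\gamma$ by (a), and $N^{-1}\operatorname{tr}(\Gamma-\tilde\Gamma)^2\to2\gamma^2/m$ in probability. Thus $b_{\rm ind}\ge c\,m^{-1/2}$. ∎

## 6 Relation to earlier work

Steady states of random quadratic Lindbladians were studied in Refs. [1, 3, 13]. The closest result is that of Sec. 7.1 of Ref. [3], which contains Eq. (1) and the rate balance used in Sec. 3. Theorem 1 sharpens it by keeping the quotient of the two rates intact and using the known edges of the Wachter law [7, 8]. Equation (8) is a one-particle version of a familiar construction, in which a Hamiltonian compensates the dissipation so as to stabilise a chosen state [14, 15]. We know of no earlier bound that holds for $m\le1$ uniformly in $N$ and in the Hamiltonian.

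In control theory $\mathsf n$ is a controllability Gramian. Tsiamis and Pappas [16] bound the inverse of its smallest eigenvalue for discrete-time systems. Their bound is exponential in the controllability index, which is at least $1/m$ here. It also depends on the norm of the system and on its distance to uncontrollability. In the present random setting, Eq. (14) is polynomial in $m$ and involves neither quantity. Olshevsky [17] showed that clustered eigenvalues produce small Gramian eigenvalues. The example of Sec. 5 uses this mechanism, since the decay rates in the loss subspace agree to relative order $\sqrt m$.

The link between controllability and the corona problem is classical [18]. The matrix corona theorem does not give Theorem 2, because its constants must grow with the dimension [19]. The average over channels in Eq. (19) reduces the problem to the scalar theorem. The remaining tools are standard, including the trace method of Ahlswede and Winter [20] used in Appendix B.2.

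## 7 Conclusion

At fixed $m$ and $N\to\infty$, the confinement of the modular energies of a unique steady state has two origins. For $m>1$ the rates alone confine them, and the optimal bound over all Hamiltonians is Eq. (7). For $m<1$ a perturbation of rank two, adapted to the baths, can empty an orbital completely. Confinement then survives for Hamiltonians independent of the baths.

For such Hamiltonians and small $m$ we have shown that

$$
\big(2-o(1)\big)\ln\frac1m\le b_{\rm ind}-|\beta_0|\le\big(4+o(1)\big)\ln\frac1m,
$$

uniformly in the rates. The exact coefficient remains open. The factor of two enters at a single step, Eq. (18), where a pointwise bound $\Delta^2$ becomes an operator bound of order $\Delta^4$.

## Appendix A: Small singular values of the scattering matrix

We prove Lemma 1. Fix $p$ with $y=\operatorname{Re}p>0$. Let $E_p$ be the event that $S(p)$ has at least $k$ singular values $\le2\delta$. We take $c_1$ so small that $2\delta<1/3$ and $2\delta\sqrt{L/k}\le1/2$.

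**Removing one channel.** Let $w$ be column $a$ of $W$. A prime denotes the system, or the vector, with channel $a$ removed. Equation (16) holds for the primed system as well. For $u\in\mathbb C^L$, solving for $\mathcal RWu$ gives

$$
\mathcal RWu=\mathcal R'(W'u'+\theta w),\qquad \theta=u_a-\tfrac12w^\dagger\mathcal RWu=\tfrac12\big[u_a+(Su)_a\big].
$$

Therefore

$$
(Su)'=S'u'-\theta\,W'^\dagger\mathcal R'w. \tag{A.1}
$$

On $E_p$ there is a $k$-dimensional subspace $\mathcal U$ on which $\|Su\|\le2\delta\|u\|$. The two conditions $u_a=(Su)_a=0$ make $\theta$ vanish. Hence, for every $a$, the matrix $S'$ has at least $k-2$ singular values $\le2\delta$. Let $P$ project onto its $k-2$ lowest left singular vectors. Then $P$ depends only on $W'$, and $\|PS'\|\le2\delta$.

The projector $P_{\mathcal U}$ has trace $k$, so some $a$ obeys $\|P_{\mathcal U}e_a\|^2\ge k/L$. The vector $u=P_{\mathcal U}e_a/\|P_{\mathcal U}e_a\|^2$ has $u_a=1$ and $\|u\|\le\sqrt{L/k}$. Thus $|(Su)_a|\le1/2$ and $|\theta|\ge1/4$. Applying $P$ to (A.1) gives

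$$
\|PW'^\dagger\mathcal R'w\|\le16\,\delta\sqrt{L/k}. \tag{A.2}
$$

**Probability at one point.** Fix $a$ and condition on $W'$ with $\|PS'\|\le2\delta$. The vector in (A.2) is a centred complex Gaussian in dimension $k-2$. By (16), its covariance is

$$
\frac{P(1-S'S'^\dagger)P}{2yM}\ge\frac P{4yM}.
$$

A complex Gaussian in dimension $r$ with covariance at least $\sigma^2$ has norm at most $t$ with probability at most $(t^2/\sigma^2)^r/r!\le(et^2/r\sigma^2)^r$. Summing over $a$, we obtain

$$
\mathbb P(E_p)\le L\Big(\frac{C\delta^2y}{\epsilon^2}\Big)^{k-2}\le L\Big(\frac y{2\rho}\Big)^{k-2},\qquad \rho=\frac{20}m. \tag{A.3}
$$

The constant $C$ here does not depend on $c_1$, so the last step holds for small $c_1$.

**All points at once.** By (a), $\|W\|^2\le10/m$ with overwhelming probability. In that case, if $p$ is at distance at least $\rho$ from the spectrum of $iH_0$, then $\|\mathcal R(p)\|\le m/15$ and $\|1-S(p)\|\le2/3$. So $E_p$ can occur only in the deterministic set

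$$
\Omega=\bigcup_{j=1}^N\big\{0<y<\rho,\ |\operatorname{Im}p-\lambda_j(H_0)|<\rho\big\}.
$$

By (A.3),

$$
\mathbb E\int_\Omega\mathbf 1_{E_p}\,\frac{d^2p}{y^2}\le\frac{2^{3-k}NL}{k-3}. \tag{A.4}
$$

The Schwarz–Pick lemma, applied to the functions $\langle u,S(p)u'\rangle$ with unit $u,u'$, gives $\|S(p)-S(p_0)\|\le2|p-p_0|/|p+\bar p_0|$. If $S(p_0)$ has $k$ singular values $\le\delta$, then $E_p$ holds throughout the disc $|p-p_0|\le\frac\delta2|p+\bar p_0|$. This disc has measure at least $\pi\delta^2$ with respect to $d^2p/y^2$. Markov's inequality and (A.4) show that such a $p_0$ exists only with exponentially small probability, uniformly in $H_0$. ∎

## Appendix B: The three groups of channels

Here $W$ is fixed and averages are over $G$. The operators $V_bBV_c^\dagger$ act within a fixed finite-dimensional subspace of $\mathcal H$, so the calculations involve only finite matrices.

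### B.1 The first group

Define $R$ and $\ell$ by (19) from the first $K$ rows, and put $\eta=M^{-1}\sum_bV_bRV_b^\dagger$. Gaussian integration by parts reads $\mathbb E[G_{ab}f]=M^{-1}\mathbb E[\partial f/\partial\bar G_{ab}]$. Apply it to $f=V_bRX_a^\dagger$, using $\partial R/\partial\bar G_{ab}=-RV_b^\dagger X_aR$. Summing over $a$ and $b$ gives the exact identity

$$
\mathbb E\,\ell=\mathbb E\big[\eta(1-\ell)\big]. \tag{B.1}
$$

The map $B\mapsto\sum_bV_bBV_b^\dagger$ is the partial trace of $VBV^\dagger$, so it does not increase the trace norm. Hence

$$
\|\partial\eta/\partial\bar G_{ab}\|_{\rm HS}\le\frac{\|V_b\|_{\rm HS}\|X_a\|_{\rm HS}}{Mx^2},
$$

and the same bound holds for $\partial\eta/\partial G_{ab}$. We have $\sum_b\|V_b\|_{\rm HS}^2=N$ and $\mathbb E\sum_a\|X_a\|_{\rm HS}^2\le N$. Fact (b) therefore gives

$$
\mathbb E\|\eta-\mathbb E\eta\|_{\rm HS}^2\le\frac{2N^2}{M^3x^4}\to0. \tag{B.2}
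$$

Since $0\le\ell\le1$, Eqs. (B.1) and (B.2) imply $\|(\mathbb E\eta)(1-\mathbb E\ell)\|\le1+o(1)$. Lemma 2 gives $1-\mathbb E\ell\ge(1-o(1))d$. Thus $\|\mathbb E\eta\|\le(1+o(1))/d$, and by (B.2), $\|\eta\|\le2/d$ with probability $1-o(1)$. As $P_1\le2xR$, Eq. (24) follows.

### B.2 The second group

Condition on the first group and assume (24). For a row $a$ of the second group, let $Y_a=P_1X_a^\dagger X_aP_1$, acting on the range of $P_1$. Wick's theorem gives $\mathbb EY_a=1/M$ and, once $\vartheta M\ge1$,

$$
\mathbb EY_a^2=\frac1{M^2}\Big[1+\sum_cP_1V_c^\dagger\Big(\sum_bV_bP_1V_b^\dagger\Big)V_cP_1\Big]\le\frac{2\vartheta}M .
$$

For $t>0$ we have $e^{-tY_a}\le1-tY_a+t^2Y_a^2/2$, so $\mathbb Ee^{-tY_a}\le e^{-(t-t^2\vartheta)/M}$. Applying the Golden–Thompson inequality to one independent row at a time gives

$$
\mathbb E\operatorname{tr}e^{-t\sum_aY_a}\le Ne^{-k(t-t^2\vartheta)/M}.
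$$

Each eigenvalue in $[0,k/2M]$ contributes at least $e^{-tk/2M}$ to this trace. Taking $t=1/(4\vartheta)$ and using $N/k\le e^{2/\epsilon}$, we find

$$
\frac{\mathbb E\operatorname{rank}P_2}k\le\frac Nk\exp\Big(-\frac k{16M\vartheta}\Big)\le\exp\Big(\frac{2-c\,c_0^{-1/2}}\epsilon\Big).
$$

We now choose the absolute constant $c_0$ so small that the right-hand side is below $1/4000$. Markov's inequality gives statement 2.

### B.3 The third group

Condition on the first two groups, with $r=\operatorname{rank}P_2\le k/400$. For a unit vector $v$, the Gram matrix $\langle V_bv,V_cv\rangle$ has trace one. Hence $M\|X^{(3)}v\|^2$ is a convex combination of Gamma variables of shape $k$ and scale one. By Jensen's inequality, its moment generating function is at most that of one such variable. Chernoff's bound gives

$$
\mathbb P\Big(\Big|\tfrac Mk\|X^{(3)}v\|^2-1\Big|>\tfrac14\Big)\le2e^{-k/40}.
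$$

The unit sphere in the range of $P_2$ has a $\frac14$-net with at most $9^{2r}\le e^{k/80}$ points. The norm of a Hermitian form is at most twice its largest modulus on this net. Statement 3 therefore fails with probability at most $2e^{-k/80}$.

## References

[1] F. Thompson and A. Kamenev, *Field theory of many-body Lindbladian dynamics*, Ann. Phys. **455**, 169385 (2023).

[2] T. Prosen, *Third quantization: a general method to solve master equations for quadratic open Fermi systems*, New J. Phys. **10**, 043026 (2008).

[3] M. Parfenov and I. Burmistrov, *Spectrum of the steady-state distribution function of disordered Lindbladian fermions at large channel number*, arXiv:2610.38805 (2026).

[4] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer (2010).

[5] A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl. **9**, 543 (1988).

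[6] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society (2001).

[7] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist. **8**, 937 (1980).

[8] I. M. Johnstone, *Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence*, Ann. Statist. **36**, 2638 (2008).

[9] L. Carleson, *Interpolations by bounded analytic functions and the corona problem*, Ann. Math. **76**, 547 (1962).

[10] T. T. Trent, *A new estimate for the vector valued corona problem*, J. Funct. Anal. **189**, 267 (2002).

[11] S. Treil and B. D. Wick, *The matrix-valued $H^p$ corona problem in the disk and polydisk*, J. Funct. Anal. **226**, 138 (2005), arXiv:math/0409494.

[12] N. Wiener and P. Masani, *The prediction theory of multivariate stochastic processes, I*, Acta Math. **98**, 111 (1957).

[13] J. Costa, P. Ribeiro, A. De Luca, T. Prosen and L. Sá, *Spectral and steady-state properties of fermionic random quadratic Liouvillians*, SciPost Phys. **15**, 145 (2023).

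[14] F. Ticozzi and L. Viola, *Quantum Markovian subsystems: invariance, attractivity, and control*, IEEE Trans. Autom. Control **53**, 2048 (2008).

[15] S. Sauer, C. Gneiting and A. Buchleitner, *Optimal coherent control to counteract dissipation*, Phys. Rev. Lett. **111**, 030405 (2013).

[16] A. Tsiamis and G. J. Pappas, *Linear systems can be hard to learn*, arXiv:2104.01120 (2021).

[17] A. Olshevsky, *Eigenvalue clustering, control energy, and logarithmic capacity*, arXiv:1511.00205 (2015).

[18] P. A. Fuhrmann, *Linear Systems and Operators in Hilbert Space*, McGraw-Hill (1981).

[19] S. Treil, *Lower bounds in the matrix corona theorem and the codimension one conjecture*, Geom. Funct. Anal. **14**, 1118 (2004).

[20] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inf. Theory **48**, 569 (2002).
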